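# Bounded Gradients Rule Out Catastrophic Divergence of Gradient Descent on Semialgebraic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Berahas showed that, without a globally Lipschitz gradient, gradient descent with diminishing step sizes can drive the objective to infinity while the gradients stay bounded, or even tend to zero. Their objectives have infinitely many pieces, which leaves open whether this can happen in data science. We prove that, for scalar step sizes, it cannot happen on any semialgebraic objective that is bounded below. Nor can it happen for the standard losses of any semialgebraic model, including ReLU networks of any depth. We assume no smoothness constant, no coercivity and no bound on the iterates. The main tool is a new identity: the squared-norm expansion used in convex optimization holds, with logarithmic weights and a controlled error, for every semialgebraic model. It also shows that the stability threshold of quadratics governs catastrophic divergence on every semialgebraic objective. Three polynomial examples mark the limits of these results.

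## 1. Introduction

Suppose an objective is bounded below and has a globally Lipschitz gradient. Then gradient descent with diminishing step sizes produces convergent objective values and vanishing gradients, whether or not its iterates are bounded [1, Proposition 1.2.4]. Poisson regression and deep networks do not have such gradients, and their iterates need not be bounded.

Patel and Berahas [14] examined what remains true when the gradient is only locally Lipschitz. They found *catastrophic divergence*: the objective can tend to infinity while the steps shrink to zero and the gradients stay bounded. In one of their examples the gradients tend to zero, so a gradient-based stopping rule reports success. Varner and Patel [15, 16] obtained similar examples for many other methods that do not evaluate the objective.

These examples place a new hill between each pair of consecutive iterates. An objective in data science is given by one finite formula. Yet its curvature can be unbounded, and its values at nearby points can differ enormously. It is therefore unclear whether it can imitate the examples. The closing section of [14] asks which classes of functions avoid such behavior.

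We settle the question of catastrophic divergence with bounded gradients for semialgebraic models. Write $x_{k+1}=x_k-m_k\dot F(x_k)$, where $\dot F$ is the gradient, and let $S_n=\sum_{k<n}m_k$.

1. We prove a logarithmic identity for arbitrary sequences of gradient steps (Theorem 3.1). It requires nothing of the step sizes or of the initial point.

2. We deduce that, if $F\ge0$ and the steps are short,
$$\|x_n\|^2\log(2+\|x_n\|)+\sum_{k<n}m_kF(x_k)\le C\big(1+\|x_0\|^2\log(2+\|x_0\|)+S_n\big),$$
where $C$ depends only on the problem (Theorem 3.6). A bound of the same form holds whenever the gradients and step sizes are bounded. This excludes the catastrophic divergence of [14].

3. For semialgebraic $F$ and bounded step sizes, we show that $F(x_k)\to\infty$ forces
$$\limsup_k \frac{m_k\|\dot F(x_k)\|^2}{F(x_k)}\ge4$$
(Corollary 3.8). The constant is optimal. For $F(x)=Lx^2/2$, it is the classical threshold $m_k=2/L$.

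4. For smooth problems and schedules that decay fast enough, we show that the objective converges and $\sum_k m_k\|\dot F(x_k)\|^2$ is finite if and only if the step lengths tend to zero (Corollary 3.9).

5. We show what can still go wrong on polynomials (Section 4). In particular, the matrix step sizes allowed in [14] can cause catastrophic divergence with bounded gradients, even when their condition numbers are arbitrarily close to one.

> With scalar step sizes, the loss of a semialgebraic model can tend to infinity only if gradient descent takes infinitely many long steps. Step lengths can be monitored without evaluating the objective.

Section 2 gives the setting and discusses earlier work. Section 3 proves the identity and its consequences. Section 4 contains the examples, and Section 5 lists open questions. Two geometric lemmas are proved in the appendices.

## 2. Gradient Descent

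We first describe the problems and the iteration, and then compare our approach with existing ones. Norms are Euclidean, with the induced norm for matrices.

### 2.1. Optimization Problem

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We minimize
$$F(x)=\varphi(G(x)),\qquad x\in\mathbb R^p,$$
where $G$ is a model and $\varphi$ is a loss. We assume that $F$ is bounded below, and we add a constant so that $F\ge0$.

**Assumption 2.1.** The map $G:\mathbb R^p\to\mathbb R^q$ is semialgebraic and locally Lipschitz.

**Assumption 2.2.** The function $\varphi:\mathbb R^q\to\mathbb R$ is convex and differentiable. For each $i$, as $u$ ranges over $G(\mathbb R^p)$:

- (a) $\partial_i\varphi(u)$ is bounded on each set $\{|u_i|\le K\}$;
- (b) $u_i\,\partial_i\varphi(u)\log(2+|u_i|)$ is bounded below.

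Taking $G=F$ and $\varphi(u)=u$ gives every nonnegative, locally Lipschitz, semialgebraic objective. We call this the *semialgebraic case*.

Assumption 2.2 also holds for sums of squared, logistic, exponential and Poisson losses. In each tail, such a loss either increases outward or has an exponentially small derivative. It holds for the cross-entropy $\log(1+\sum_j e^{u_j})$ of the logit differences, since $0\le\partial_j\varphi\le\min\{1,e^{u_j}\}$. We therefore cover, on finite data sets, Poisson regression and feed forward and recurrent networks with piecewise polynomial activations.

To allow nonsmooth models, fix semialgebraic set-valued maps $D_i:\mathbb R^p\rightrightarrows\mathbb R^p$ that obey the chain rule. That is, along every semialgebraic curve $x(t)$, for all but finitely many $t$,
$$(G_i\circ x)'(t)=\langle v,x'(t)\rangle\quad\text{for all }v\in D_i(x(t)).\tag{2.1}$$
For continuously differentiable $G$, we take $D_i=\{\nabla G_i\}$. In general, one may take the Clarke subdifferential [8, Theorem 5.8] or the field computed by backpropagation [5]. We write
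$$\dot F(x)=\sum_i\partial_i\varphi(G(x))\,v_i,\qquad v_i\in D_i(x),$$
where the $v_i$ may be chosen afresh at each iteration. By "the problem" we mean $(\varphi,G,D_1,\dots,D_q)$.

We use the following standard facts [4].

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and semialgebraic set-valued maps have semialgebraic selections on their domains.
- A semialgebraic set has a finite partition into connected, semialgebraic, analytic manifolds on which given semialgebraic functions are analytic and have constant sign.
- For a nonempty semialgebraic set $X$, we have $\dim(\overline X\setminus X)<\dim X$.
- In a semialgebraic family, the numbers of pieces and the degrees of their defining polynomials can be bounded uniformly.

### 2.2. Gradient Descent with Scalar Step Sizes

Given $x_0$ and numbers $m_k>0$, let
$$x_{k+1}=x_k-m_k\dot F(x_k),\qquad \delta_k=x_{k+1}-x_k,\qquad S_n=\sum_{k<n}m_k.\tag{2.2}$$
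Our bounds hold along each run, so $m_k$ may be scheduled in advance or chosen by any adaptive rule. The step sizes are *diminishing* if $m_k\to0$ and $S_n\to\infty$.

In [14], $m_k$ is replaced by a symmetric positive definite matrix $M_k$ satisfying
$$\lambda_{\max}(M_k)\to0,\qquad\sum_k\lambda_{\min}(M_k)=\infty,\qquad\frac{\lambda_{\max}(M_k)}{\lambda_{\min}(M_k)}\le\kappa.\tag{2.3}$$
The divergence examples there use scalar step sizes. The case $M_k=m_kM$ with $M$ fixed reduces to (2.2) by a linear change of variables. General matrices are treated in Section 4.3.

### 2.3. Related Analysis Approaches in the Literature

One approach uses a quadratic upper model of $F$. When the gradient is only locally Lipschitz, it controls the iterates while they remain in a fixed ball [14].

A second approach uses semialgebraic, or more generally o-minimal, geometry. Davis et al. [8] prove convergence of the objective along bounded runs. Josz [9] treats small step sizes when the gradient flow has bounded trajectories. Josz and Lai [10] treat small constant step sizes on coercive functions. Cai, Lai and Li [6] treat signal recovery problems with small step sizes of order $1/k$. Lai and Song [12] and Chzhen and Schechtman [7] obtain diameter bounds and rates on bounded sets. These results do not constrain a run that escapes to infinity on a general objective.

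A third approach starts from the expansion
$$\tfrac12\|x_n\|^2-\tfrac12\|x_0\|^2+\sum_{k<n}\Big(m_k\langle\dot F(x_k),x_k\rangle-\tfrac12\|\delta_k\|^2\Big)=0.\tag{2.4}$$
For convex or homogeneous $F$, the inner product controls $F(x_k)$. For general polynomials it does not. Consider the Rosenbrock-type function
$$F(s,y)=\tfrac12(s-y^2)^2+\tfrac12y^2.\tag{2.5}$$
On the curve $s=y^2+2$, the inner product equals $4-y^2$. It tends to $-\infty$ while $F\to\infty$.

We prove a replacement for (2.4) that holds for every semialgebraic model. The idea of projecting iterates onto lower-dimensional sets comes from [2, 7, 12]. The near-additivity of $t\log|t|$ behind Lemma 3.2 is familiar from [11]. Our contribution is the identity, together with a reduction that preserves it while replacing arbitrarily many steps by one step of bounded algebraic complexity.

## 3. Global Analysis

The analysis has five steps.

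1. In Section 3.1, we state the identity and reduce it to a statement about closed loops.
2. In Section 3.2, we show that motion is slow away from a simpler set.
3. In Section 3.3, we move each loop onto that set and conclude by induction.
4. In Section 3.4, we bound the objective and the iterates.
5. In Section 3.5, we obtain convergence of the objective.

The letter $C$ and the notation $O(\cdot)$ denote constants that may change between lines. In Sections 3.1–3.3, they never depend on the sequence or its length.

### 3.1. A Logarithmic Identity

Define
$$\ell(t)=t\log|t|,\qquad \Phi(x)=\tfrac12\|x\|^2\log\|x\|,$$
with $\ell(0)=\Phi(0)=0$. We apply $\ell$ to vectors coordinatewise.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. There is $C_0>0$, depending only on $G$ and the $D_i$, with the following property. Let $x_0\in\mathbb R^p$ and $b_0,\dots,b_{n-1}\in\mathbb R^q$ be arbitrary, and let*
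$$x_{k+1}=x_k-\sum_i b_{k,i}v_{k,i},\qquad v_{k,i}\in D_i(x_k).$$
*Then, with $\delta_k=x_{k+1}-x_k$,*
$$
\begin{aligned}
&\Big|\Phi(x_n)-\Phi(x_0)+\sum_{k<n}\big(\langle b_k,\ell(G(x_k))\rangle-\Phi(\delta_k)\big)\Big|\\
&\qquad\le C_0\Big(\|x_0\|^2+\|x_n\|^2+\sum_{k<n}\Big[\|\delta_k\|^2+\sum_i|b_{k,i}G_i(x_k)|\Big]\Big).
\end{aligned}\tag{3.1}
$$

Each term on the left has a logarithm that its counterpart on the right lacks. Also, the errors $\|x_0\|^2$ and $\|x_n\|^2$ are paid only once, however long the run is.

We begin with an elementary estimate.

**Lemma 3.2.** *There is $C$, depending only on $p$, such that for all $a,w\in\mathbb R^p$,*
$$|\Phi(a+w)-\Phi(a)-\Phi(w)-\langle w,\ell(a)\rangle|\le C\|w\|(\|a\|+\|w\|).$$

*Proof.* Denote the expression inside the absolute value by $E(a,w)$. For $t>0$,
$$E(ta,tw)=t^2E(a,w)+t^2\log t\,\Big(\tfrac12\|a+w\|^2-\tfrac12\|a\|^2-\tfrac12\|w\|^2-\langle w,a\rangle\Big)=t^2E(a,w).$$
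We may therefore assume $\|a\|+\|w\|=1$. On the unit ball, $\Phi$ is Lipschitz and $\ell$ is bounded. Since $\Phi(0)=0$, we get $|E(a,w)|\le C\|w\|$. ∎

The induction needs a wider class of steps than gradient steps.

**Definition 3.3.** A *move* from $x$ to $y$ is a tuple $\mu=(x,y,b,h)\in\mathbb R^p\times\mathbb R^p\times\mathbb R^N\times\mathbb R^N$. Its *cost* and *action* are
$$\tau(\mu)=\|x-y\|^2+\sum_i|b_ih_i|,\qquad \alpha(\mu)=\langle b,\ell(h)\rangle-\Phi(x-y).$$
A *system* is a semialgebraic set $\Gamma$ of moves such that every semialgebraic curve in $\Gamma$ satisfies
$$\langle x-y,x'\rangle=\langle b,h'\rangle\tag{3.2}$$
at all but finitely many parameter values. A *loop* is a finite sequence of moves in $\Gamma$ that starts and ends at $0$, with each move starting where the previous one ends.

By continuity, (3.2) holds at every point of a $C^1$ semialgebraic curve in $\Gamma$. Hence it holds for every tangent vector of a semialgebraic analytic manifold contained in $\Gamma$.

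**Proposition 3.4.** *For every system there is $C$ such that each of its loops satisfies*
$$\Big|\sum_k\alpha(\mu_k)\Big|\le C\sum_k\tau(\mu_k).$$

*Proof of Theorem 3.1 from Proposition 3.4.* Let $\Gamma$ consist of all moves of the forms
$$\Big(x,\;x-\sum_ib_iv_i,\;b,\;G(x)\Big)\ \text{ with }v_i\in D_i(x),\qquad(0,y,0,0),\qquad(x,0,x,x).$$
Pad the last two entries with zeros to a common length. The first family satisfies (3.2) by (2.1), and the other two satisfy it directly. A semialgebraic curve in $\Gamma$ splits into finitely many pieces, each lying in one family. Thus $\Gamma$ is a system.

Apply Proposition 3.4 to the loop $0\to x_0\to\cdots\to x_n\to0$. Its first move has action $-\Phi(x_0)$ and cost $\|x_0\|^2$. Its last move has cost $2\|x_n\|^2$ and action
$$\langle x_n,\ell(x_n)\rangle-\Phi(x_n)=\Phi(x_n)+O(\|x_n\|^2),$$
by Lemma 3.2 with $a=x_n$ and $w=-x_n$. This gives (3.1). ∎

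### 3.2. Motion Is Slow Away from a Simpler Set

A *$d$-sheet* is a set that, after a permutation of coordinates, has the form $\gamma(U)$ with $\gamma(z)=(z,\psi(z))$. Here $U\subset\mathbb R^d$ is open and semialgebraic, and $\psi$ is a semialgebraic $C^1$ map whose partial derivatives lie in $[-1,1]$. The Jacobian $J$ of $\gamma$ satisfies $J^\intercal J\succeq I$ and $\|J\|\le p$.

Every $d$-dimensional semialgebraic set is a finite union of $d$-sheets and a set of smaller dimension. To see this, partition its smooth $d$-dimensional part according to which $d\times d$ minor of a tangent basis is largest in absolute value. Then take a cell decomposition over the corresponding coordinate plane. Cramer's rule bounds the partial derivatives by one.

For $d\ge1$ and $\nu\ge0$, a set has *type $(d,\nu)$* if it is contained in the union of $\nu$ $d$-sheets and a semialgebraic set of dimension less than $d$. A system has type $(d,\nu)$ if the set of endpoints of its moves does. Thus:

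- every system has type $(p,1)$;
- for $d\ge2$, type $(d,0)$ implies type $(d-1,\nu)$ for some $\nu$;
- type $(1,0)$ means that there are finitely many endpoints.

**Lemma 3.5.** *Let $\Gamma$ be a system of type $(d,\nu)$ with $\nu\ge1$. There are a closed semialgebraic set $Y\ni0$ of type $(d,\nu-1)$ and a constant $C$ such that*
$$\operatorname{dist}(x,Y)\,\|x-y\|\le C\tau(\mu)\qquad\text{for all }\mu=(x,y,b,h)\in\Gamma.\tag{3.3}$$

*Proof.* The endpoints lie in $\gamma(U)\cup X'$, where $\gamma(U)$ is a sheet and $X'$ is a semialgebraic set of type $(d,\nu-1)$.

*Step 1: tangential components.* For $z\in U$ and $j\le d$, define
$$e_j(z)=\sup\Big\{\frac{|\langle x-y,\partial_j\gamma(z)\rangle|}{\tau(\mu)}:\ \mu\in\Gamma,\ x=\gamma(z),\ \tau(\mu)>0\Big\},$$
with $\sup\emptyset=0$. If $\mu(z)$ is a $C^1$ semialgebraic selection of such moves, then (3.2) gives
$$\langle x-y,\partial_j\gamma\rangle=\sum_i b_i\,\partial_jh_i.$$
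The ratio for this selection is therefore at most $K$ wherever $|\partial_jh_i|\le K|h_i|$ for all $i$.

Suppose $e_j=\infty$ on a segment parallel to the $j$th axis. Select moves $\mu_R(z)$ on this segment, semialgebraically in $(R,z)$, whose ratios are at least $R$. Apply the family statement of Lemma A.1 to their coordinates $h_i$. The number of exceptional points is bounded independently of $R$, so some interior point of the segment is at least a fixed distance from all of them. At that point the ratio is bounded independently of $R$, which is a contradiction. Hence $\{e_j=\infty\}$ has dimension less than $d$.

On the interior of $\{0<e_j<\infty\}$, select moves with ratio at least $e_j/2$, and apply Lemma A.1 to their coordinates $h_i$. Apply it also to the entries of $J$. Collecting the exceptional sets gives a nonempty closed semialgebraic set $Z\supset\partial U$ of dimension less than $d$. With $r(z)=\operatorname{dist}(z,Z)$, every $z\in U\setminus Z$ and every move starting at $x=\gamma(z)$ satisfy
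$$\|J(z)^\intercal(x-y)\|\le\frac{C\tau(\mu)}{r(z)},\qquad \|\partial_jJ(z)\|\le\frac C{r(z)}.\tag{3.4}$$

*Step 2: the set $Y$.* Let $M^\circ=\gamma(U\setminus Z)$, and let $Y$ be the closure of
$$\{0\}\cup X'\cup\big(\overline{\gamma(U)}\setminus M^\circ\big).$$
Then $Y$ has type $(d,\nu-1)$, and every endpoint outside $Y$ lies in $M^\circ$.

For $z\in U\setminus Z$, the open ball of radius $r(z)$ about $z$ lies in $U\setminus Z$, and $\gamma$ is $p$-Lipschitz on it. So $\gamma$ has a limit, from within the ball, at a point of $Z$ nearest to $z$. This limit is not in $M^\circ$, and hence lies in $Y$. Therefore
$$\operatorname{dist}(\gamma(z),Y)\le p\,r(z).\tag{3.5}$$

*Step 3: the estimate.* Consider a move with $\rho=\operatorname{dist}(x,Y)>0$. Let $\epsilon<1/(2p)$ be a positive constant, fixed below. If $\|x-y\|\ge\epsilon\rho$, then
$$\rho\|x-y\|\le\|x-y\|^2/\epsilon\le\tau(\mu)/\epsilon.$$

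Otherwise, neither endpoint lies in $Y$. Write $x=\gamma(z)$ and $y=\gamma(\tilde z)$. By (3.5), $\|z-\tilde z\|\le\epsilon p\,r(z)$. Hence $x-y=\bar J(z-\tilde z)$, where $\bar J$ is the mean of $J$ on the segment from $z$ to $\tilde z$. By (3.4), $\|\bar J-J(z)\|\le C\epsilon$ with $C$ independent of $\epsilon$. For small enough $\epsilon$,
$$\|J(z)^\intercal(x-y)\|\ge\tfrac12\|z-\tilde z\|\ge\frac{\|x-y\|}{2p}.$$
Combining this with (3.4) and (3.5) proves (3.3). ∎

### 3.3. Moving a Loop onto the Simpler Set

*Proof of Proposition 3.4.* We use induction on the type, ordered lexicographically.

*Base case.* Suppose there are finitely many endpoints. Partition $\Gamma$ into finitely many connected, semialgebraic, analytic manifolds on which every coordinate has constant sign. On each of them $x$ is constant. By (3.2), the $h$-component $\xi$ of every tangent vector satisfies $\langle b,\xi\rangle=0$.

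At each point, Lemma B.1 provides a tangent vector with $|\xi_i-\ell(h_i)|\le C|h_i|$ for all $i$. Hence
$$|\langle b,\ell(h)\rangle|\le C\sum_i|b_ih_i|.$$
Since $x-y$ takes finitely many values, we also have $|\Phi(x-y)|\le C\|x-y\|^2$. So $|\alpha(\mu)|\le C\tau(\mu)$ for every move.

Now let $\Gamma$ have type $(d,\nu)$ with $\nu\ge1$, and take $Y$ from Lemma 3.5.

*Step 1: a system with endpoints in $Y$.* Consider all choices of the following data:

- points $x,y\in\mathbb R^p$, and points $x^*,y^*\in Y$ nearest to $x$ and $y$, respectively;
- moves $(x^j,y^j,b^j,h^j)\in\Gamma$ and weights $\lambda_j\ge0$, for $j=1,\dots,p+2$, such that $x-y=\sum_j\lambda_j(x^j-y^j)$.

To these data, associate the move $(x^*,y^*,b^*,h^*)$ with
$$
\begin{aligned}
b^*&=\big((\lambda_jb^j)_j,\ (\lambda_j(x^j-y^j))_j,\ y-y^*\big),\\
h^*&=\big((h^j)_j,\ (x^*-x^j)_j,\ x^*-y^*\big).
\end{aligned}\tag{3.6}
$$
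The set $\Gamma^*$ of all such moves is semialgebraic.

Along a semialgebraic curve in $\Gamma^*$, select the data semialgebraically. They are differentiable at all but finitely many parameter values. At any other value $t_0$, the function $t\mapsto\|x(t_0)-x^*(t)\|^2$ is minimal at $t_0$. Hence $\langle x-x^*,(x^*)'\rangle=0$, and likewise $\langle y-y^*,(y^*)'\rangle=0$. Using (3.2) for each of the $p+2$ moves,
$$
\begin{aligned}
\langle b^*,(h^*)'\rangle
&=\sum_j\lambda_j\langle x^j-y^j,(x^*)'\rangle+\langle y-y^*,(x^*)'\rangle\\
&=\langle x-y^*,(x^*)'\rangle=\langle x^*-y^*,(x^*)'\rangle.
\end{aligned}
$$
Thus $\Gamma^*$ is a system of type $(d,\nu-1)$. It does not depend on any loop.

*Step 2: cutting a loop into blocks.* Let $\mu_k=(x_k,x_{k+1},b_k,h_k)$, $0\le k<n$, be a loop of $\Gamma$. Put $w_k=x_k-x_{k+1}$.

Start with $i=0$. Let $\rho=\operatorname{dist}(x_i,Y)$, and let $i'>i$ be the first index with $\|x_{i'}-x_i\|\ge\rho/2$. It exists because $x_n=0\in Y$. The moves with $i\le k<i'$ form a block. Repeat from $i'$ until reaching $n$. At each cut point, fix one nearest point of $Y$, to be used for both adjacent blocks.

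For one block, write $x=x_i$ and $y=x_{i'}$, with nearest points $x^*$ and $y^*$. Let $T=\sum_{i\le k<i'}\tau(\mu_k)$. For $i\le k<i'$ we have $\|x_k-x\|\le\rho/2$. Hence $\operatorname{dist}(x_k,Y)\ge\rho/2$ and $\|x^*-x_k\|\le3\rho/2$. By (3.3),
$$\|w_k\|\big(\rho+\|x^*-x_k\|+\|w_k\|\big)\le C\tau(\mu_k).\tag{3.7}$$
It follows that $\rho^2\le2\rho\sum_k\|w_k\|\le CT$. Moreover,
$$\|x-y\|\le\rho/2+\|w_{i'-1}\|,\qquad\|y-y^*\|\le\rho+\|x-y\|.$$
So all distances among $x,y,x^*,y^*$ are at most $C\sqrt T$.

*Step 3: replacing a block by one move.* For $k$ in the block, consider the vector
$$V_k=\Big(w_k,\ \ \langle b_k,\ell(h_k)\rangle+\langle w_k,\ell(x^*-x_k)\rangle,\ \ \tau(\mu_k)\Big)\in\mathbb R^{p+2}.$$
By Carathéodory's theorem for cones, $\sum_kV_k$ is a nonnegative combination of at most $p+2$ of the $V_k$. Insert the corresponding moves and weights into (3.6), adding zero weights if necessary. Since $\sum_kw_k=x-y$, this gives a move $\mu^*\in\Gamma^*$ from $x^*$ to $y^*$. The weights depend on logarithms, but this is harmless because $\Gamma^*$ contains every admissible choice of weights.

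The last coordinate of the $V_k$, together with (3.7) and the distance bounds, gives
$$\tau(\mu^*)\le CT.\tag{3.8}$$
The middle coordinate gives
$$\alpha(\mu^*)=\sum_k\Big(\alpha(\mu_k)+\Phi(w_k)+\langle w_k,\ell(x^*-x_k)\rangle\Big)+\langle y-y^*,\ell(x^*-y^*)\rangle-\Phi(x^*-y^*).$$
Apply Lemma 3.2 with $a=x^*-x_k$ and $w=w_k$. By (3.7),
$$\Phi(w_k)+\langle w_k,\ell(x^*-x_k)\rangle=\Phi(x^*-x_{k+1})-\Phi(x^*-x_k)+O(\tau(\mu_k)).$$
Apply it again with $a=x^*-y^*$ and $w=y^*-y$ to get
$$\langle y-y^*,\ell(x^*-y^*)\rangle-\Phi(x^*-y^*)=\Phi(y^*-y)-\Phi(x^*-y)+O(T).$$
Substituting both estimates,
$$\alpha(\mu^*)=\sum_k\alpha(\mu_k)+\Phi(y^*-y)-\Phi(x^*-x)+O(T).\tag{3.9}$$

*Step 4: summing over blocks.* The moves $\mu^*$ form a loop of $\Gamma^*$. When (3.9) is summed over the blocks, the terms in $\Phi$ cancel. The induction hypothesis for $\Gamma^*$ and (3.8) now give
$$\Big|\sum_{k<n}\alpha(\mu_k)\Big|\le\Big|\sum_{\text{blocks}}\alpha(\mu^*)\Big|+C\sum_{k<n}\tau(\mu_k)\le C\sum_{k<n}\tau(\mu_k).\qquad∎$$

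### 3.4. Bounds on the Objective and the Iterates

Let $\Psi(x)=\|x\|^2\log(2+\|x\|)$.

**Theorem 3.6.** *Suppose Assumptions 2.1 and 2.2 hold. There is $\eta>0$, depending only on the problem, such that the following holds for every $A>0$. If each of the first $n$ steps of (2.2) satisfies at least one of*

- *(i) $\|\delta_k\|\le\eta$,*
- *(ii) $m_k\le A$ and $m_k\|\dot F(x_k)\|^2\le A$,*

*then*
$$\Psi(x_n)+\sum_{k<n}m_kF(x_k)\le C\big(1+\Psi(x_0)+S_n\big),\tag{3.10}$$
*where $C$ depends only on the problem and $A$.*

*In the semialgebraic case, for any $\theta\in[0,4)$, condition (ii) may be replaced by*

- *(ii′) $m_k\le A$ and $m_k\|\dot F(x_k)\|^2\le\theta F(x_k)+A$,*

*with $C$ also depending on $\theta$.*

*Proof.* Apply Theorem 3.1 with $b_k=m_k\nabla\varphi(G(x_k))$. For $u\in G(\mathbb R^p)$, put
$$t_i=u_i\partial_i\varphi(u),\qquad H(u)=\sum_i\big(\partial_i\varphi(u)\ell(u_i)-C_0|t_i|\big).$$
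Then (3.1) yields
$$\Phi(x_n)-C_0\|x_n\|^2+\sum_{k<n}Q_k\le\Phi(x_0)+C_0\|x_0\|^2,\tag{3.11}$$
where
$$Q_k=m_kH(G(x_k))-\Phi(\delta_k)-C_0\|\delta_k\|^2.$$

We first show that the $i$th summand of $H$ is at least $t_i-C$. Let $K=e^{C_0+1}$.

- If $|u_i|\le K$, the summand and $t_i$ are bounded, by Assumption 2.2(a).
- If $|u_i|>K$ and $t_i\ge0$, the summand equals $t_i(\log|u_i|-C_0)\ge t_i$.
- If $|u_i|>K$ and $t_i<0$, the summand and $t_i$ are bounded, by Assumption 2.2(b).

Convexity gives $\sum_it_i\ge\varphi(u)-\varphi(0)$. Hence $H(G(x))\ge F(x)-C$.

Next, let $\eta=e^{-2C_0}$. We claim that
$$Q_k\ge m_k\big(F(x_k)-C\big).\tag{3.12}$$
Under (i), $\Phi(\delta_k)+C_0\|\delta_k\|^2\le0$. Under (ii), $\|\delta_k\|^2\le Am_k\le A^2$, so $\Phi(\delta_k)+C_0\|\delta_k\|^2\le Cm_k$. The claim follows in both cases.

Under (ii′), write $f=F(x_k)$. Then $\|\delta_k\|^2\le m_k(\theta f+A)\le A(\theta f+A)$, so
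$$\frac{Q_k}{m_k}\ge \ell(f)-C_0f-(\theta f+A)\Big(C_0+\tfrac14\log\big(1+A(\theta f+A)\big)\Big).$$
The right side is continuous on $[0,\infty)$ and asymptotic to $(1-\theta/4)f\log f$. It is therefore at least $f-C$, which proves (3.12).

Finally, $\Phi(x)-C_0\|x\|^2\ge\Psi(x)/4-C$ and $\Phi(x)+C_0\|x\|^2\le C\Psi(x)$ for all $x$. Inserting these bounds and (3.12) into (3.11) gives (3.10). ∎

**Corollary 3.7.** *Suppose the conditions of Theorem 3.6 hold for all large $k$. This is the case if $\delta_k\to0$, or if the step sizes and gradients are bounded. Then*
$$\liminf_kF(x_k)<\infty.$$
*More precisely, if $S_n$ is bounded, then so are the iterates. If $S_n\to\infty$, then*
$$\limsup_n\frac1{S_n}\sum_{k<n}m_kF(x_k)\le C,\qquad\|x_n\|^2=O\Big(\frac{S_n}{\log S_n}\Big),$$
*where $C$ is the constant in (3.10). In particular, $C$ does not depend on $x_0$.*

*Proof.* Apply (3.10) from an index after which the conditions hold. This gives the statement for bounded $S_n$. For $S_n\to\infty$, it gives the bound on the mean and $\Psi(x_n)=O(S_n)$. The bound on $\|x_n\|^2$ follows by considering separately $\|x_n\|\le S_n^{1/4}$ and $\|x_n\|>S_n^{1/4}$. ∎

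This excludes the behavior of both examples in [14] for which $F(x_k)\to\infty$. It also excludes the behavior constructed in [16] for constant step sizes, normalized gradient descent and gradient-norm damping, since those runs have bounded gradients and step sizes.

**Corollary 3.8.** *In the semialgebraic case, suppose $\sup_km_k<\infty$ and $F(x_k)\to\infty$. Then*
$$\limsup_k\frac{m_k\|\dot F(x_k)\|^2}{F(x_k)}\ge4,$$
*and equality is possible.*

*Proof.* Otherwise (ii′) holds for all large $k$, which contradicts Corollary 3.7. For equality, take $F(x)=x^2/2$, $x_0=1$ and $m_k=2+1/(k+1)$. Then $|x_k|=k+1$, and the ratio is $2m_k\to4$. ∎

Thus a semialgebraic objective with $\|\dot F\|^2\le A(1+F)$ avoids catastrophic divergence for every initial point and every diminishing schedule, whatever its curvature.

**Remark.** The vectors $b_k$ in Theorem 3.1 are arbitrary. So the proof of (3.10) also applies when step $k$ uses a mini-batch loss $F_k=\varphi_k\circ G$ from a finite family satisfying our assumptions. The bound then holds for every sampling order, with $F_k(x_k)$ in place of $F(x_k)$.

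### 3.5. Convergence of the Objective

Vanishing step lengths by themselves suggest only $\|x_n\|=o(n)$. Corollary 3.7 improves this to $o(\sqrt{S_n})$, which can be slow enough for the step sizes to overtake the curvature.

**Corollary 3.9.** *Suppose Assumptions 2.1 and 2.2 hold and $G$ is continuously differentiable. Suppose that, for some $a>0$, the gradient $\dot F$ has Lipschitz constant $O((1+R)^a)$ on the ball of radius $R$ about $0$. Let $S_k\to\infty$ and $\sup_km_kS_k^{a/2}<\infty$. Then, for every $x_0$, the following are equivalent:*

1. *$x_{k+1}-x_k\to0$;*
2. *$F(x_k)$ has a finite limit and $\sum_km_k\|\dot F(x_k)\|^2<\infty$.*

*In that case, $\liminf_k\|\dot F(x_k)\|=0$.*

*Proof.* The hypotheses imply $m_k\to0$. Since $\|\delta_k\|^2=m_k\cdot m_k\|\dot F(x_k)\|^2$, the second statement implies the first.

Assume the first statement. By Corollary 3.7, $\|x_k\|=o(\sqrt{S_k})$. The Lipschitz constant $L_k$ of $\dot F$ on the segment from $x_k$ to $x_{k+1}$ is therefore $o(S_k^{a/2})$. Hence $m_kL_k\to0$, and for large $k$,
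$$F(x_{k+1})\le F(x_k)-\tfrac12m_k\|\dot F(x_k)\|^2.$$
Since $F\ge0$, the second statement follows. The last assertion follows from $S_k\to\infty$. ∎

For a polynomial of degree $a+2$, this covers $m_k=c(k+1)^{-\beta}$ with any $c>0$ and $a/(a+2)\le\beta\le1$. The choice $\beta=1$ covers every semialgebraic objective with a locally Lipschitz gradient. Indeed, the best Lipschitz constant on a ball is a semialgebraic function of the radius, so it grows at most polynomially.

## 4. The Divergence Regime

We now ask which behaviors survive. Table 1 gives the answers. Each construction is a nonnegative polynomial in two variables, denoted $(s,y)$.

**Table 1.** *Divergence under Assumptions 2.1 and 2.2.*

| Reference | Step sizes | Behavior | Possible? |
|---|---|---|---|
| Corollary 3.7 | Scalar, diminishing | $F(x_k)\to\infty$, gradients bounded | No |
| Section 4.1 | Scalar, diminishing | $\limsup F(x_k)=\infty$, gradients tend to zero | Yes |
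| Section 4.2 | Scalar, diminishing | $F(x_k)\to\infty$, step lengths bounded | Yes |
| Section 4.3 | Matrices satisfying (2.3), any $\kappa>1$ | $F(x_k)\to\infty$, gradients bounded | Yes |

### 4.1. Unbounded Objective Values with Vanishing Gradients

The mean in Corollary 3.7 cannot be replaced by a supremum.

**Proposition 4.1.** *There are a nonnegative polynomial $F$, an initial point and diminishing step sizes such that $\dot F(x_k)\to0$, $F(x_{2k})\to\infty$ and $F(x_{2k+1})\to0$.*

*Proof.* Consider the curves $c_\pm(t)=(t^3,\pm t^{-7})$ for $t>0$, and let $W=s^7y^3$. On $c_\pm$,
$$W=\pm1,\qquad\partial_yW=3t^7,\qquad t=s^5y^2,\qquad t^{-1}=\pm s^2y.$$
So every Laurent polynomial in $t$ is the restriction of a polynomial to either curve. Adding a polynomial multiple of $W\mp1$ preserves these values, and can change the $y$-derivative on the curve by any Laurent polynomial. Hence there are polynomials $P_\pm$ with
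$$(P_+,\partial_yP_+)=(t,\tfrac12t^{-2})\ \text{ on }c_+,\qquad(P_-,\partial_yP_-)=(t^{-1},-\tfrac12t^{-5})\ \text{ on }c_-.$$
Let $\chi(w)=(2+3w-w^3)/4$, so that $\chi(1)=1$ and $\chi(-1)=\chi'(\pm1)=0$. Define
$$F=\big(\chi(W)P_++(1-\chi(W))P_-\big)^2.$$
Differentiating along the curves determines $\partial_sF$, and we obtain
$$
\begin{aligned}
F&=t^2,&\dot F&=\big(\tfrac23t^{-1}+\tfrac73t^{-11},\ t^{-1}\big)&&\text{on }c_+,\\
F&=t^{-2},&\dot F&=\big(-\tfrac23t^{-5}+\tfrac73t^{-16},\ -t^{-6}\big)&&\text{on }c_-.
\end{aligned}
$$

For large $t$, the intermediate value theorem gives a step size $(2+o(1))t^{-6}$ that takes $c_+(t)$ onto $c_-$. This step decreases $s$ by $O(t^{-7})$. Likewise, a step size $(2+o(1))t^{-1}$ takes $c_-(t)$ onto $c_+$ and increases $s$ by $(4/3+o(1))t^{-6}$.

Start far out on $c_+$ and alternate these steps. Each pair increases $s$ by $(4/3+o(1))s^{-2}$. Hence $s_k\asymp k^{1/3}$ and $t_k\asymp k^{1/9}$. The step sizes tend to zero, and those with odd index are of order $k^{-1/9}$. The stated limits follow. ∎

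### 4.2. Catastrophic Divergence with Bounded Step Lengths

Condition (i) of Theorem 3.6 requires steps that are short relative to the problem. An arbitrary bound on their length is not enough.

**Proposition 4.2.** *For $F(s,y)=\big(s+s^2y^2-(s-1)^2\big)^2$, there are an initial point and step sizes $m_k\sim1/(6k)$ such that $\|\delta_k\|\to2$ and $F(x_k)\to\infty$.*

*Proof.* On the curves $y=\pm(1-1/s)$,
$$F=s^2,\qquad\dot F=\big(4-2s,\ \pm4s^2(s-1)\big).$$
For large $s$, the intermediate value theorem gives a step size $(1/2+o(1))s^{-3}$ that takes a point of either curve onto the other. This step has length $2+o(1)$ and increases $s$ by $(1+o(1))s^{-2}$. Iterating from a large $s_0$ gives $s_k^3\sim3k$, and the claims follow. ∎

### 4.3. Catastrophic Divergence with Matrix Step Sizes

For $\kappa=1$, the matrices in (2.3) are scalar and Corollary 3.7 applies. Its conclusion fails for every larger $\kappa$.

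**Proposition 4.3.** *Let $F$ be the polynomial (2.5), and let $\kappa>1$. There are an initial point and symmetric positive definite matrices satisfying (2.3) for which the iteration $x_{k+1}=x_k-M_k\dot F(x_k)$ has bounded gradients and $F(x_k)\to\infty$.*

*Proof.* Choose $B\ge1$ with $(2B+1)/(2B-1)\le\kappa$. For large $k$, set
$$x_k=\big(\tfrac12+k^{1/2},\ \ k^{1/4}+(-1)^kBk^{-1/2}\big).$$
With $e=s-y^2$, the gradient is $(e,\,y(1-2e))$. At $x_k$, we have $e=\tfrac12-2(-1)^kBk^{-1/4}-B^2/k$. Therefore
$$
\begin{aligned}
g_k&:=\dot F(x_k)=\big(\tfrac12,\ 4(-1)^kB\big)+o(1),\\
d_k&:=2\sqrt k\,(x_k-x_{k+1})=\big(-1,\ 4(-1)^kB\big)+o(1).
\end{aligned}
$$
Let $E_k$ be a scalar multiple of a reflection with $E_kg_k=d_k-g_k$. It is symmetric, and for large $k$,
$$\|E_k\|=\frac{\|d_k-g_k\|}{\|g_k\|}\le\frac1{2B}.$$
The matrices $M_k=(I+E_k)/(2\sqrt k)$ are then positive definite, satisfy (2.3), and give $M_kg_k=x_k-x_{k+1}$. Finally, $F(x_k)\sim\sqrt k/2$. Shifting the index completes the proof. ∎

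## 5. Conclusion

For semialgebraic models with standard losses, gradient descent with scalar diminishing step sizes cannot send the objective to infinity while its gradients stay bounded. The weighted mean of the objective is then asymptotically below a level that depends only on the problem. Both facts follow from an identity that holds for all step sizes. Unbounded spikes remain possible, and matrix step sizes restore catastrophic divergence.

We do not estimate the constants, and the asymptotic level need not be close to the optimal value. Also, our necessary and sufficient condition in Corollary 3.9 concerns individual runs rather than functions. Three questions remain.

1. How do $C_0$ and $\eta$ depend on the width and depth of a network, and on the data?
2. Does Corollary 3.7 hold when the model itself contains exponentials, as with hidden sigmoid or softmax layers?
3. Which adaptive matrix step sizes admit a substitute for Theorem 3.1?

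## Appendix A. Logarithmic Derivatives of Semialgebraic Functions

Estimates of this kind are standard in the theory of Lipschitz stratifications; see [13]. We prove the form that we need.

**Lemma A.1.** *Let $h$ be a semialgebraic function on an open semialgebraic set $U\subset\mathbb R^d$. There are a nonempty closed semialgebraic set $Z$ of dimension less than $d$ and a constant $C$ such that $h$ is analytic on $U\setminus Z$ and*
$$\|\nabla h(z)\|\le\frac{C|h(z)|}{\operatorname{dist}(z,Z)},\qquad z\in U\setminus Z.$$
*If $d=1$ and $h$ varies in a semialgebraic family, then $C$ and the cardinality of $Z$ can be bounded uniformly.*

*Proof.* Outside a closed set of smaller dimension, $U$ is a finite union of connected open sets on which $h$ is analytic. Put that closed set, and one arbitrary point, into $Z$. Enlarging $Z$ preserves the estimate, so it suffices to treat one piece on which $h\not\equiv0$.

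On this piece, $P(z,h(z))=0$ for some irreducible polynomial $P(z,t)=\sum_{j=0}^na_j(z)t^j$ with $n\ge1$. The polynomials $a_0$ and $a_n$ are nonzero, as is the discriminant of $P$ in $t$. Let $Q$ be the product of the discriminant and all nonzero $a_j$. For each coordinate vector $\mathbf e_i$, add to $Z$ the closure of
$$\{z\in\mathbb R^d:\ Q(z+\sqrt{-1}\,s\,\mathbf e_i)=0\text{ for some }s\in\mathbb R\}.$$
This set is semialgebraic and meets a generic line in direction $\mathbf e_i$ in finitely many points. Hence its dimension is less than $d$.

Fix $z\notin Z$ in the piece, and let $r=\operatorname{dist}(z,Z)$. The polynomial $\zeta\mapsto Q(z+\zeta\mathbf e_i)$ has no root in the complex disc $|\zeta|<r$. So $h(z+\zeta\mathbf e_i)$ continues to a holomorphic function $\tilde h$ on this disc, which is a root of $P$ and never vanishes.

Factoring each nonzero $a_j$ as a polynomial in $\zeta$ shows that, for $|\zeta|\le r/2$,
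$$2^{-\deg P}\le\frac{|a_j(z+\zeta\mathbf e_i)|}{|a_j(z)|}\le2^{\deg P}.$$
In the equation $\sum_ja_j\tilde h^j=0$, the two largest terms differ in modulus by a factor of at most $n$. Therefore $\log|\tilde h(\zeta)|$ lies within a constant of one of the finitely many numbers
$$\frac{\log|a_j(z)/a_l(z)|}{l-j},\qquad j<l,\quad a_ja_l\not\equiv0.$$
The disc $|\zeta|\le r/2$ is connected, so the oscillation of $\log|\tilde h|$ on it is bounded in terms of $\deg P$. This function is harmonic, so its gradient at $0$ is at most $C/r$. This bounds $|\partial_ih(z)|/|h(z)|$ as required.

In a semialgebraic family, the number of pieces and the degrees of $P$ and $Q$ are bounded. This gives the last assertion. ∎

## Appendix B. Logarithmic Tangent Vectors

We use two consequences of Hironaka's resolution of singularities [3, Theorem 0.1 and Section 4].

- **Uniformization.** A compact semialgebraic subset of $\mathbb R^n$ is the image of a compact real analytic manifold under an analytic map.
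- **Normal crossings.** Let $f$ be analytic on a compact real analytic manifold $W$, and not identically zero on any component. There are a compact real analytic manifold $W'$ and a surjective analytic map $\pi:W'\to W$ such that, in suitable local coordinates about each point, $f\circ\pi$ is a monomial times a nonvanishing analytic function.

**Lemma B.1.** *Let $\Omega\subset\mathbb R^n$ be a semialgebraic analytic submanifold on which each coordinate is always positive, always negative or identically zero. There is $C$ such that, at every $\omega\in\Omega$, some tangent vector $\xi$ of $\Omega$ satisfies*
$$|\xi_i-\ell(\omega_i)|\le C|\omega_i|,\qquad i=1,\dots,n.$$

*Proof.* Drop the coordinates that vanish. Since $\ell$ is odd, we may change signs and assume $\Omega\subset(0,\infty)^n$. The coordinate change $\omega_i\mapsto\omega_i/(1+\omega_i)$ maps $\Omega$ onto a semialgebraic submanifold $\Omega'\subset(0,1)^n$.

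By uniformization, $\overline{\Omega'}=\sigma(W)$ with $W$ compact and $\sigma$ analytic. Let $f=\prod_i\sigma_i(1-\sigma_i)$. Discard the components of $W$ on which $f\equiv0$, since their images do not meet $\Omega'$. By the normal crossings theorem, we may assume that $f$ is locally a monomial times a nonvanishing function. The same then holds for each factor $\sigma_i$ and $1-\sigma_i$, by unique factorization of analytic germs.

By compactness, finitely many bounded charts cover $W$ such that, in each of them, wherever $f\ne0$,
$$\frac{\sigma_i(z)}{1-\sigma_i(z)}=U_i(z)\prod_jz_j^{a_{ij}},\qquad a_{ij}\in\mathbb Z.\tag{B.1}$$
Here $\log|U_i|$ and its gradient are bounded.

Given $\omega\in\Omega$, choose a point $z$ in one of the charts at which (B.1) equals $\omega_i$ for all $i$. No factor of $f$ vanishes at $z$. So if $z_j=0$, then $a_{ij}=0$ for all $i$.

A submanifold is open in its closure. Hence (B.1) maps a neighborhood of $z$ into $\Omega$, and its differential maps the vector $\ell(z)$ to a tangent vector $\xi$ of $\Omega$ at $\omega$. Logarithmic differentiation gives
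$$
\begin{aligned}
\frac{\xi_i}{\omega_i}&=\sum_{j:\,z_j\ne0}a_{ij}\log|z_j|+\langle\nabla\log|U_i(z)|,\ell(z)\rangle\\
&=\log\omega_i-\log|U_i(z)|+\langle\nabla\log|U_i(z)|,\ell(z)\rangle.
\end{aligned}
$$
The last two terms are bounded uniformly over the finitely many charts. ∎
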